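# On optimal controls in coefficients for the multi-dimensional thermistor problem and on exponents generated by superharmonic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the control of the heat conductivity matrix $B$ in the thermistor system in $\mathbb R^N$. The potential solves a $p(x)$-Laplace equation with mixed boundary conditions and $p=\sigma(\theta)$, and the temperature $\theta$ is a duality solution of the heat equation. We assume that $\sigma$ is Lipschitz with values in a compact subinterval of $(1,\infty)$, that $|\sigma'|$ has a bounded nonincreasing integrable majorant, and that either $\max\{\sigma,2\}$ is nonincreasing or $N\le 3$. We prove that every admissible control admits a weak solution satisfying energy inequalities, and that an optimal solution exists in this class. Neither a feasible point nor smallness of the data is assumed. If $N=2$ or $\sigma\le2$, and the Dirichlet boundary is thick, these solutions are $H$-solutions and some optimal ones are limits of optimal solutions to regularized problems. The main tool is a sharp criterion. For a bounded Lipschitz $\phi$ with $\inf\phi>1$, smooth functions are locally dense in $W^{1,\phi(w)}$ for every bounded supersolution $w$ if and only if $N\le3$ or $\max\{\phi,2\}$ is nonincreasing.

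**Keywords:** thermistor problem, control in coefficients, $p(x)$-Laplacian, Lavrentiev phenomenon, fictitious controls

## 1. Introduction

### 1.1. The settings

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Its boundary is split into a Borel set $\Gamma_D$ of positive surface measure and the remainder $\Gamma_N$. We consider the optimal control problem (OCP)

$$\text{Minimize}\quad J(\theta)=\int_\Omega|\theta-\theta_d|^r\,dx\tag{1}$$

subject to the constraints

$$\operatorname{div}\big(|\nabla u|^{p-2}\nabla u-g\big)=0\ \text{ in }\Omega,\quad u=0\ \text{ on }\Gamma_D,\quad\big(|\nabla u|^{p-2}\nabla u-g\big)\cdot\nu=0\ \text{ on }\Gamma_N,\tag{2}$$

$$-\operatorname{div}(B\nabla\theta)=|\nabla u|^p\ \text{ in }\Omega,\quad\theta|_{\partial\Omega}=0,\tag{3}$$

$$p=\sigma(\theta),\qquad B\in\mathfrak B_{ad}.\tag{4}$$

Here $\mathfrak B_{ad}$ consists of the symmetric matrices $B\in BV(\Omega)^{N\times N}$ with $m_1I\le B\le m_2I$ and $\int_\Omega|Db_{ij}|\le m_3$, where $0<m_1\le m_2$ and $m_3\ge0$. This set is compact in $L^1(\Omega)^{N\times N}$. The remaining data satisfy

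$$\sigma:[0,\infty)\to[\alpha,\beta],\quad1<\alpha\le\beta<\infty,\quad g\in L^{\alpha'}(\Omega)^N,\quad\theta_d\in L^r(\Omega),\quad1\le r<\tfrac N{N-2},$$

where a prime on an exponent denotes its conjugate, and any finite $r\ge1$ is allowed for $N=2$.

The system (2)–(4) was studied by Zhikov (2008, 2011). In arbitrary dimension, under a restriction on the gap between $\alpha$ and $\beta$, he solved a relaxed system in which the heat source is rewritten in divergence form. Pimentel and Urbano (2020) obtained regular solutions in any dimension when the heat source carries a small factor. The control problem was treated by Kogut (2019) and by D'Apice, De Maio and Kogut (2021). Theorem 1 of Kogut (2019) asserts the existence and attainability of optimal solutions for bounded $g$ and $\beta<\alpha N/(N-\alpha)_+$, *provided that* some control has a state with a log-Hölder continuous exponent $\sigma(\theta)$. Whether the feasible set is nonempty in general is left open there.

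The difficulty is that the source in (3) is merely integrable. Hence $\sigma(\theta)$ need not be continuous, and smooth functions may fail to be dense in the energy space. Our approach has the following features:

- we prove density directly from the fact that $\theta$ is a supersolution, without any continuity of $\theta$;
- no feasible point is assumed, and $\alpha$, $\beta$ are unrelated;
- the dimension is arbitrary when $\max\{\sigma,2\}$ is nonincreasing, and the data may be large and unbounded.

In exchange, we require more of $\sigma$ than continuity.

**(A1)** There is a bounded, nonincreasing, integrable $\kappa\ge0$ on $[0,\infty)$ with $|\sigma(t)-\sigma(s)|\le\int_s^t\kappa$ for $0\le s\le t$.

**(A2)** Either $\max\{\sigma,2\}$ is nonincreasing, or $N\le3$.

For instance, (A1) holds if $\sigma$ is Lipschitz and $|\sigma'(t)|\le C(1+t)^{-1-\delta}$ with $\delta>0$. Every bounded convex Lipschitz $\sigma$ satisfies both conditions in every dimension.

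### 1.2. Feasible solutions and approximation of the original OCP

For a measurable exponent $\alpha\le p\le\beta$, we put

$$W(p)=\Big\{u\in W^{1,1}(\Omega):\ u|_{\Gamma_D}=0,\ \int_\Omega|\nabla u|^p\,dx<\infty\Big\},$$

with the Luxemburg norm of $\nabla u$. Let $H(p)$ be the closure in $W(p)$ of the set $C^\infty_D$ of functions in $C^\infty_0(\mathbb R^N)$ that vanish on $\Gamma_D$. We call $p$ *locally regular* if every bounded $u\in W(p)$ with compact support in $\Omega$ belongs to $H(p)$.

**Definition 1.** *A function $u\in W(p)$ is a weak solution of (2) if*

$$\int_\Omega\big(|\nabla u|^{p-2}\nabla u-g\big)\cdot\nabla\varphi\,dx=0\qquad\forall\,\varphi\in C_D^\infty .$$

*A weak solution is an $H$-solution if $u\in H(p)$. It is an energy solution if*

$$\int_{\{|u|>k\}}|\nabla u|^p\,dx\le\int_{\{|u|>k\}}g\cdot\nabla u\,dx\qquad\forall\,k\ge0.\tag{5}$$

**Definition 2.** *For $f\in L^1(\Omega)$, the duality solution $\theta=\Theta(B,f)$ is defined by $\int_\Omega\theta\psi\,dx=\int_\Omega fv\,dx$ for all $\psi\in L^\infty(\Omega)$, where $v\in W^{1,2}_0(\Omega)$ solves $-\operatorname{div}(B\nabla v)=\psi$.*

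The set of feasible solutions is

$$\Xi=\big\{(B,u,\theta):\ B\in\mathfrak B_{ad},\ u\text{ is an energy solution for }p=\sigma(\theta),\ \theta=\Theta(B,|\nabla u|^p)\big\}.$$

We denote by $\Xi_0\subset\Xi$ the subset on which $u$ is an $H$-solution.

Following Kogut (2019), we treat the exponent as a fictitious control and use Zhikov's $\varepsilon\Delta_\beta$-regularization. Our fictitious controls form the set

$$\mathfrak S_{ad}=\{p\in W^{1,2}(\Omega):\ \alpha\le p\le\beta,\ \|\nabla p\|_{L^2}\le K\},$$

where $K$ is given by (24) below. For $\varepsilon>0$ and $\tau\ge0$, the approximated problem $(P_{\varepsilon,\tau})$ is to minimize $J(\theta)$ over $B\in\mathfrak B_{ad}$, $p\in\mathfrak S_{ad}$ and $u\in H(\beta)$ subject to

$$\int_\Omega\big(|\nabla u|^{p-2}\nabla u+\varepsilon|\nabla u|^{\beta-2}\nabla u-g\big)\cdot\nabla\varphi\,dx=0\quad\forall\,\varphi\in H(\beta),\tag{6}$$

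$$\theta=\Theta\big(B,|\nabla u|^p+\varepsilon|\nabla u|^\beta\big),\qquad\|p-\sigma(\theta)\|_{L^2}\le\tau.\tag{7}$$

### 1.3. Main results

Open balls are denoted by $U_s(x)$. We call $\Gamma_D$ *thick* if $\mathcal H^{N-1}(\Gamma_D\cap U_s(x))\ge cs^{N-1}$ for some $c>0$ and all $x\in\Gamma_D$, $s\le1$. Convergence of triples means

$$B_n\overset*\rightharpoonup B\text{ in }BV,\quad u_n\rightharpoonup u\text{ in }W^{1,\alpha},\quad\theta_n\to\theta\text{ in }L^r\text{ and weakly in }W_0^{1,\gamma},\ 1<\gamma<\tfrac N{N-1}.\tag{8}$$

**Theorem 1.** *Assume (A1) and (A2). Then:*

*(i) For every $B\in\mathfrak B_{ad}$ there is a pair $(u,\theta)$ with $(B,u,\theta)\in\Xi$.*

*(ii) The set $\Xi$ is sequentially compact with respect to (8), and $J$ attains its minimum on $\Xi$.*

*(iii) Every problem $(P_{\varepsilon,\tau})$ has a solution. If $\varepsilon_n,\tau_n\to0$, then any sequence of solutions to $(P_{\varepsilon_n,\tau_n})$ has cluster triples, and all of them lie in $\Xi$. There is a function $\tau_0(\varepsilon)$, tending to $0$ as $\varepsilon\to0$, such that these triples satisfy $J(\theta)\le\inf_{\Xi_0}J$ whenever $\tau_n\ge\tau_0(\varepsilon_n)$.*

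*(iv) If $\Gamma_D$ is thick and either $N=2$ or $\beta\le2$, then $\Xi=\Xi_0$. In this case the cluster triples in (iii) with $\tau_n\ge\tau_0(\varepsilon_n)$ are optimal.*

Theorem 1 is proved in Section 5. It rests on the following result, in which $B$ is any measurable symmetric matrix with $m_1I\le B\le m_2I$.

**Theorem 2.** *Let $\phi:\mathbb R\to[\alpha,\beta]$ be Lipschitz. Let $w\in W^{1,2}(\Omega)\cap L^\infty(\Omega)$ satisfy $\mu:=-\operatorname{div}(B\nabla w)\ge0$, and put $p=\phi(w)$.*

*(a) If $\max\{\phi,2\}$ is nonincreasing, or if $N\le3$, then $p$ is locally regular.*

*(b) Let $\Gamma_D$ be thick. If $\beta\le2$, or if $N=2$, $w\in W_0^{1,2}(\Omega)$ and $\mu(\Omega)<\infty$, then $H(p)=W(p)$.*

*(c) If $N\ge4$ and $\max\{\phi,2\}$ is not nonincreasing, then there are a ball $\Omega$, with $\Gamma_D=\partial\Omega$, and a bounded superharmonic $w\in W^{1,2}(\Omega)$ for which $\phi(w)$ is not locally regular.*

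Classical criteria for density require a modulus of continuity of $p$ (Zhikov, 2006, 2011) or its monotonicity along cones (Edmunds and Rákosník, 1992). The Muckenhoupt-type condition used by Adamadze, Balci and Diening (2026) admits discontinuous exponents, but it forces a logarithmic decay of the mean oscillation on all balls. We use such a decay only for most radii at each point.

**Remark 1.** Kogut (2019) allows any continuous $\sigma$, and also distributional solutions of (3), which need not be unique. Theorem 1 therefore does not formally contain his conditional statement. Moreover, for $N\ge3$ and $\beta>2$ we do not prove that the optimal potential is an $H$-solution; see Remark 2.

## 2. Preliminaries and some auxiliary results

### 2.1. On Sobolev–Orlicz spaces

The space $H(p)$ is reflexive (Diening et al., 2011). Consequently,

$$v_n\in H(p),\quad v_n\to v\text{ in }L^1(\Omega),\quad\sup_n\int_\Omega|\nabla v_n|^p\,dx<\infty\quad\Longrightarrow\quad v\in H(p).\tag{9}$$

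Write $[u]_k=\max\{-k,\min\{u,k\}\}$. Applying (9) to smoothed truncations of smooth functions, we see that $u\in H(p)$ implies $[u]_k\in H(p)$. Testing with $u-[u]_k$ then shows that $H$-solutions satisfy (5). They are unique by strict monotonicity.

Put $\Omega_s(y)=\Omega\cap U_s(y)$. Since $\Omega$ is Lipschitz, there is $\lambda\ge1$ such that, for $y\in\overline\Omega$ and small $s$, we have $|\Omega_s(y)|\ge cs^N$ and

$$s^{-N}\int_{\Omega_s(y)}|z-\bar z|\,dx+s^{1-N}\int_{\partial\Omega\cap U_s(y)}|z-\bar z|\,d\mathcal H^{N-1}\le Cs^{1-N}\int_{\Omega_{\lambda s}(y)}|\nabla z|\,dx.\tag{10}$$

Here $z\in W^{1,1}(\Omega)$, and $\bar z$ is its mean over $\Omega_s(y)$. The Hardy–Littlewood maximal operator is denoted by $\mathcal M$.

### 2.2. On bounded supersolutions

Let $w$ and $\mu$ be as in Theorem 2, and set

$$D(x,s)=s^{1-N}\int_{\Omega_s(x)}|\nabla w|\,dy .$$

We use the maximum principle, the weak Harnack inequality, and the interior and boundary estimates of De Giorgi and Moser, as stated in Gilbarg and Trudinger (2001, Theorems 8.16–8.18, 8.22, 8.25, 8.27, 8.29). The comparison argument below is familiar from potential estimates (Duzaar and Mingione, 2011).

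**Lemma 1.** *(i) The sum $\sum_{k\ge0}D(x,2^{-k})$ is bounded on compact subsets of $\Omega$. If $U_s(x)\Subset\Omega$, then $\mu(U_{s/2}(x))\le Cs^{N-2}D(x,s)$.*

*(ii) If $U_R(y)\Subset\Omega$ and $\mu(U_s(y))\le d\,s^{N-2}$ for all $s\le R$, then $D(y,s)\le C(d+D(y,R))$ for all $s\le R$.*

*(iii) If $N=2$, $w\in W^{1,2}_0(\Omega)$ and $\mu(\Omega)<\infty$, then the sum in (i) is bounded on $\overline\Omega$.*

**Proof.** (i) Let $U_{4s}(x)\subset\Omega$, and let $\underline w(s)$ be the essential infimum of $w$ on $U_s(x)$. Put $v=w-\underline w(4s)+t$ with $t>0$, and $q=N/(N-1)$. The weak Harnack inequality gives $s^{-N}\int_{U_{2s}}v^q\le C(\inf_{U_s}v)^q$. Testing with $\zeta^2v^{1-q}$, where $\zeta$ is a cut-off function, gives

$$\int_{U_s}v^{-q}|\nabla v|^2\le Cs^{-2}\int_{U_{2s}}v^{2-q}.$$

By the Cauchy–Schwarz inequality, and letting $t\to0$, we get $D(x,s)\le C(\underline w(s)-\underline w(4s))$. The sum over dyadic $s$ telescopes and is at most $C\operatorname{osc}w$. The bound on $\mu$ follows by testing with a cut-off function.

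(ii), (iii) Let $V=\Omega_s(y)$, where either $U_s(y)\Subset\Omega$, or $y\in\partial\Omega$ and the hypotheses of (iii) hold. Let $h\in w+W_0^{1,2}(V)$ solve $\operatorname{div}(B\nabla h)=0$. The Caccioppoli, Hölder and Poincaré estimates give some $\gamma_0>0$ with

$$\int_{\Omega_{ts}(y)}|\nabla h|\le Ct^{N-1+\gamma_0}\int_V|\nabla h|\qquad(0<t<1).$$

Given a field $F$ with $|F|\le1$, let $v\in W^{1,2}_0(V)$ solve $\operatorname{div}(B\nabla v-F)=0$. Then

$$\int_VF\cdot\nabla(w-h)=\int_VB\nabla v\cdot\nabla w=\int_Vv\,d\mu .$$

Moreover $|v|\le Cs\,\omega$, where $\omega=1$ in the interior case and $\omega(z)=(|z-y|/s)^{\gamma_0}$ in the boundary case. Taking the supremum over $F$ and fixing a small $t$, we obtain

$$D(y,ts)\le\tfrac12D(y,s)+Cs^{2-N}\int_V\omega\,d\mu .$$

Iteration proves (ii). In the boundary case with $N=2$, we sum over $s=t^j$. The weights $\omega$ have a bounded sum, so $\sum_kD(y,2^{-k})\le C$ uniformly in $y\in\partial\Omega$.

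Finally, let $x\in\Omega$ and let $y$ be a nearest boundary point. The radii $s\le|x-y|/4$ are covered by the proof of (i). For the others, $D(x,s)\le CD(y,5s)$. □

### 2.3. On a De Giorgi-type estimate

In this subsection $U_s=U_s(0)$. We fix $b=\frac12+\frac1{8N}$.

**Lemma 2.** *Let $\chi\in W^{1,2}(U_{10})$ be a bounded nonnegative subsolution with $\int_{U_{10}}|\nabla\chi|\le C_0$. Let $\psi\in W^{1,1}(U_{10})$, $0\le\psi\le1$, vanish on at least half of $U_1$. Suppose that $p\ge2$ on $\{\chi>0\}$ and that $\Sigma:=\int_{U_{10}}(\chi^b|\nabla\psi|)^p<\infty$. Then*

$$|\{\chi^b\psi>j_*\}\cap U_5|\le C\,\Sigma^{1+1/(2N)},$$

*where $j_*$ and $C$ depend only on $N,m_1,m_2,C_0$.*

**Proof.** Put $z=\chi^b\psi$, $X=\psi\chi^{b-1}\nabla\chi$ and $Y=\chi^b\nabla\psi$. Let $j\ge1$. On $\{z>j\}$ we have $\chi>1$, $\nabla z=bX+Y$ and $|Y|^2\le1+|Y|^p$.

We test the inequality for $\chi$ with $\zeta^2\Gamma(\chi,\psi)$, where $\Gamma=(z-j)_+\psi\chi^{b-1}$ and $\zeta$ is a cut-off function. On $\{z>j\}$,

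$$\partial_\chi\Gamma\ge(2b-1)\psi^2\chi^{2b-2},\qquad0\le\partial_\psi\Gamma\le2\psi\chi^{2b-1}.$$

Hence

$$\int_{\{z>j\}}\zeta^2|X|^2\le C\int_{\{z>j\}}|X|\big(\zeta^2|Y|+\zeta|\nabla\zeta|(z-j)\big),$$

and therefore

$$\int|\nabla(\zeta(z-j)_+)|^2\le C\int|\nabla\zeta|^2(z-j)_+^2+C\int_{\{z>j\}}\zeta^2+C\Sigma.\tag{11}$$

We may assume that $\Sigma\le\delta$, for a small $\delta\le1$ fixed below, since otherwise the claim is trivial. We have $|\nabla(z-1)_+|\le|\nabla\chi|+|Y|$, so the Poincaré inequality gives $\int_{U_{10}}(z-1)_+\le C$.

Put $I(s)=\int_{U_s}(z-1)_+^2$. Combining (11) with the Nash inequality $\|\varphi\|_2^2\le t\|\nabla\varphi\|_2^2+Ct^{-N/2}\|\varphi\|_1^2$, we find

$$I(s)\le\tfrac12I(s')+C(s'-s)^{-N}\qquad(7\le s<s'\le10).$$

The standard iteration lemma (Giusti, 2003, Lemma 6.1) yields $I(7)\le C$. By (11) and the Sobolev inequality, $(z-1)_+$ is then bounded in $L^{2N/(N-1)}(U_6)$. Thus $\int_{U_6}(z-j_0)_+^2\le\delta$ for some $j_0=j_0(\delta)\ge1$.

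Let $a_i$ be the integral of $(z-j_0-1+2^{-i})_+^2$ over $U_{5+2^{-i}}$. From (11) and the Chebyshev, Hölder and Sobolev inequalities,

$$a_{i+1}\le C_*8^ia_i^{1/N}(a_i+\Sigma).$$

Put $\delta_i=8^{-2Ni}\delta$, and fix $\delta$ so that $2C_*\delta^{1/(2N)}\le8^{-2N}$. If $a_i\le\delta_i$ and $\Sigma\le\delta_i$, then

$$a_{i+1}\le2C_*\delta_i^{1+1/(2N)}\le\delta_{i+1}.$$

At the last index $i$ with $\Sigma\le\delta_i$ we obtain $a_{i+1}\le C\Sigma^{1+1/(2N)}$. If $\Sigma=0$, we let $i\to\infty$. Since $|\{z>j_0+2\}\cap U_5|\le a_{i+1}$, the claim holds with $j_*=j_0+2$. □

## 3. On the density of smooth functions

This section contains the proof of Theorem 2. After rescaling $w$, we may assume that $\phi$ is $1$-Lipschitz, so that $|\nabla p|\le|\nabla w|$. Since $[u]_k\to u$ in $W(p)$, for (a) and (b) it suffices to treat $u\in W(p)$ with $|u|\le1$.

In case (a), $u$ has compact support, and $Z\subset\Omega$ denotes a compact neighbourhood of this support. In case (b), we put $Z=\overline\Omega$. We write

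$$e=1+|\nabla u|^p,\qquad e(E)=\int_{E\cap\Omega}e\,dx,\qquad\Lambda=20\lambda .$$

All balls $U$ below are small. In case (a), they are so small that $\Lambda U\Subset\Omega$.

### 3.1. The approximating sequence

To a ball $U$ centred in $\overline\Omega$ we assign a level $c_U$. It equals $0$ if $3U$ meets $\Gamma_D$, and it is a median of $u$ on $U\cap\Omega$ otherwise.

Let $Z_k$ be a maximal $2^{-k}$-separated subset of $Z$. Fix $\delta_0\in(0,1]$. We call the ball $U_{2^{-k}}(x)$, $x\in Z_k$, *good* if

$$D(x,\Lambda2^{-k})\le\delta_0/k.$$

Let $\mathcal F_n$ be the family of good balls with $n\le k\le An$. If $A=A(\delta_0)$ is large, then *every $y\in Z$ lies in at least $n$ balls of $\mathcal F_n$*.

Indeed, for each $k$ choose a ball $U_{2^{-k}}(x)\ni y$ with $x\in Z_k$. If it is not good, then $1/k\le CD(y,2\Lambda2^{-k})/\delta_0$. By Lemma 1, the sum of $1/k$ over such $k$ is at most $C/\delta_0$. If $\log A\ge1+C/\delta_0$, the sum of $1/k$ over the remaining $k\in[n,An]$ is at least $1$, so there are at least $n$ of them.

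In case (b) with $\beta\le2$, goodness will not be needed. There we let $\mathcal F_n$ consist of all the balls $U_{2^{-k}}(x)$ with $x\in Z_k$ and $n\le k\le2n$.

In every case, a point lies in at most $C$ dilated balls $\Lambda U$ of each radius. Hence, for numbers $t_U\ge0$ indexed by the balls with $y\in\Lambda U$, and for the sum over all of $\mathcal F_n$,

$$\Big(\frac1n\sum_Ut_U\Big)^{p(y)}\le\frac Cn\sum_Ut_U^{p(y)},\qquad\frac1n\sum_{U\in\mathcal F_n}e(\Lambda U)\le Ce(\Omega).\tag{12}$$

For $U\in\mathcal F_n$ of radius $\rho_U$, choose a Lipschitz function $0\le\eta_U\le1$ that equals $1$ on $U$, vanishes outside $2U$, and satisfies $|\nabla\eta_U|\le2/\rho_U$. List the balls as $U_1,U_2,\dots$ in order of nonincreasing radius, and define

$$\Psi_j=\min\Big\{1,\frac1n\sum_{i\le j}\eta_{U_i}\Big\},\qquad\Psi_0=0,\qquad v_n=\sum_jc_{U_j}(\Psi_j-\Psi_{j-1}).$$

The function $v_n$ is Lipschitz and vanishes near $\overline{\Gamma_D}$, so $v_n\in H(p)$. On $Z$ it is a convex combination of medians over nearby balls, or of zero levels. In case (a) it vanishes outside $Z$ for large $n$. Thus $|v_n|\le1$ and $v_n\to u$ a.e. By (9), it remains to bound $\int_\Omega|\nabla v_n|^p$.

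For $y\in Z$, let $j$ be the first index with $\Psi_j(y)=1$. Then $y\in2U_j$, and

$$v_n(y)=c_{U_j}+\frac1n\sum_{i<j}\eta_{U_i}(y)(c_{U_i}-c_{U_j}).$$

Therefore, a.e. in $Z$,

$$|\nabla v_n|\le\frac1n\sum_{i<j}|\nabla\eta_{U_i}|\,|c_{U_i}-c_{U_j}|\le\frac1n\sum_{U\in\mathcal F_n}|\nabla\eta_U|\,o_U,\tag{13}$$

where

$$o_U(y)=\max\{|c_{U'}-c_U|:\ U'\in\mathcal F_n,\ \rho_{U'}\le\rho_U,\ y\in2U'\}.$$

The factor $1/n$ will compensate a logarithmic loss. Averaging over many scales serves a similar purpose in Zhikov (2006).

**Lemma 3.** *Let $U\in\mathcal F_n$ have radius $\rho$, and put $P_U(y)=\sum_{j\ge0}D(y,6\lambda2^{-j}\rho)$. For every measurable $S\subset2U\cap\Omega$,*

$$\int_S\Big(\frac{o_U}\rho\Big)^p\le Ce(\Lambda U)\Big(\rho^{-N}\int_S\rho^{-C_1P_U}\Big)^{1/(4N)},$$

*where $C$ and $C_1$ do not depend on $n$, $\delta_0$, $A$.*

**Proof.** Fix a Lebesgue point $y\in2U\cap\Omega$ of $p$. Write $P=P_U(y)$, $s=2^{-j}\rho$ and $E_j(y)=1+s^{-N}e(U_{6\lambda s}(y))$.

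Consider two balls with radii in $\{s/2,s\}$ whose doubles contain $y$, and let $c'<c''$ be their levels. By the definition of the levels and by thickness, $u\le c'$ on a set $S'$ and $u\ge c''$ on a set $S''$. Each of these sets is either a part of $\Omega_{6s}(y)$ of volume at least $cs^N$, or a part of $\partial\Omega\cap U_{6s}(y)$ of surface measure at least $cs^{N-1}$. Put

$$f=1+s^{-1}(\min\{u,c''\}-c')_+,\qquad z=(p\log f-\log E_j)_+ ,$$

with $E_j=E_j(y)$. On $\{z>0\}$ we have $|\nabla u|/f\le1+|\nabla u|^p/f^p\le1+e/E_j$. Hence

$$|\nabla z|\le\log(3/s)|\nabla w|+\beta s^{-1}(1+e/E_j).$$

Since $z=0$ on $S'$, (10) shows that the mean of $z$ over $S''$ is at most $C+CP\log(1/s)$. By (10) and telescoping, the mean of $p$ over $S''$ is at least $p(y)-CP$. On $S''$ the function $f$ equals the constant $1+(c''-c')/s\le3/s$. Consequently,

$$\Big(\frac{c''-c'}s\Big)^{p(y)}\le CE_j\,s^{-C'P}.$$

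We join $U$ to any ball $U'$ in the definition of $o_U(y)$ by the chain $U_{2^{-j}\rho}(y)$, $j=0,1,\dots$. Jensen's inequality with weights $2^{-j}$ gives

$$(o_U(y)/\rho)^{p(y)}\le C\rho^{-C'P}\sum_j2^{-j(1-C'P)}E_j(y).$$

If $C'P>1/2$, we use instead the trivial bound $o_U\le2$. In both cases,

$$(o_U/\rho)^p\le C\rho^{-2\beta C'P_U}I,\qquad I:=\sum_j2^{-j/2}E_j .$$

With $q=(4N)'$, Young's convolution inequality gives $\|E_j\|_{L^q(2U)}\le C(2^{-j}\rho)^{-1/4}e(\Lambda U)$. Thus $\|I\|_{L^q(2U)}\le C\rho^{-1/4}e(\Lambda U)$, and Hölder's inequality completes the proof. □

### 3.2. The case $N\le3$

We prove (a) for $N\le3$, and (b) for $N=2$. The cut-off functions will be adapted to suitable spheres, as in Fonseca and Malý (1997).

Let $U=U_\rho(x)$ be good, with $\rho=2^{-k}$, and put $d=\delta_0/k$. Let $\mathfrak m$ be the restriction to $\frac12\Lambda U\cap\Omega$ of the measure $|\nabla w|\,dy$ if $N=2$, and of $\mu$ if $N=3$. By goodness and Lemma 1(i), the mass of $\mathfrak m$ is at most $Cd\rho$.

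We apply the one-dimensional weak type maximal inequality to the image of $\mathfrak m$ under $y\mapsto|y-x|$. It yields a set $T\subset(\rho,2\rho)$ with $|T|\ge\rho/2$ such that

$$\mathfrak m(U_s(y))\le Cds\quad\text{for all }s>0\text{ and all }y\in S:=\{y\in\Omega:|y-x|\in T\}.$$

It follows that $D(y,s)\le Cd$ for $y\in S$ and $s\le6\lambda\rho$. This is immediate for $N=2$, and it is Lemma 1(ii) for $N=3$.

Put $h=\mathcal M(|\nabla w|\mathbf 1_{\Lambda U\cap\Omega})$. Splitting the sum as in Hedberg (1972), we find that on $S$

$$P_U\le C\sum_j\min\{d,2^{-j}\rho h\}\le C_2\,d\log(2+\rho h/d),$$

with $C_2$ independent of $\delta_0$. We now fix $\delta_0\le1/(2C_1C_2)$. Then $\rho^{-C_1P_U}\le(2+\rho h/d)^{1/2}$ on $S$.

Since $\int_{\Lambda U\cap\Omega}|\nabla w|\le Cd\rho^{N-1}$, the weak type inequality for $\mathcal M$ gives $\int_{2U}(\rho h/d)^{1/2}\le C\rho^N$. We choose

$$\eta_U(y)=|T\cap(|y-x|,\infty)|/|T|,$$

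so that $|\nabla\eta_U|\le(2/\rho)\mathbf 1_S$ in $\Omega$. Lemma 3 now yields $\int_\Omega(|\nabla\eta_U|o_U)^p\le Ce(\Lambda U)$. By (12) and (13), $\int_\Omega|\nabla v_n|^p\le C$. □

### 3.3. The case of nonincreasing $\max\{\phi,2\}$

Here $N$ is arbitrary and $\delta_0=1$. We divide $Z$ by means of the set $Y_n=\{p\le2+L_0/n\}$, where the constant $L_0$ will be fixed below.

*Step 1: the estimate on $Y_n$.* Put $h=\mathcal M(|\nabla w|\mathbf 1_\Omega)\in L^2$, and split the last sum in (13) into two parts.

For the terms with $P_U(y)\le1/n$ we have $\rho_U^{-C_1P_U}\le2^{AC_1}$. By Lemma 3 and (12), their contribution has bounded energy.

For the other terms, $1/n<P_U(y)\le C\rho_Uh(y)$. Summing a geometric series, we see that their contribution is at most $C\min\{h(y),2^{An}\}$. On $Y_n$, the $p$-th power of this quantity is at most $C(1+h^2)$. Hence

$$\int_{Z\cap Y_n}|\nabla v_n|^p\le C.\tag{14}$$

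If $\beta\le2$, then $Y_n=\Omega$, and this completes the proof of (b). From now on we are in case (a).

*Step 2: a weighted Poincaré inequality.* Let $U\in\mathcal F_n$ have radius $\rho$, and let $w_U$ be the mean of $w$ over $U$. By goodness,

$$\rho^{-N}\int_{20U}\big(|w-w_U|+\rho|\nabla w|\big)\le C/n.\tag{15}$$

The function $(w_U-w)_+$ is a subsolution, so the local boundedness estimate and the Chebyshev inequality give a constant $C_3$ with

$$w\ge w_U-\frac{C_3}n\ \text{ a.e. on }10U,\qquad|w-w_U|\le\frac{C_3}n\ \text{ on three quarters of }U.\tag{16}$$

**Lemma 4.** *There is a constant $L$ such that, for all $U\in\mathcal F_n$, the functions*

$$T_U=1+n|w-w_U|,\qquad F_U=T_U\Big(\frac{|u-c_U|}{\rho\,T_U}\Big)^p\mathbf 1_{\{p>2+L/n\}}$$

*satisfy $\int_{5U}F_U\le Ce(\Lambda U)$.*

**Proof.** We rescale $U$ to the unit ball. Put $\hat w=n(w-w_U)$ and $f=(u-c_U)_+/\rho$; the negative part is treated in the same way. Then $f\le2^{An+1}$, the function $f$ vanishes on half of $U$, and

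$$\int_{10U}|\nabla f|^p\le E:=\rho^{-N}e(\Lambda U),\qquad\int_{10U}(T_U+|\nabla\hat w|)\le C.$$

Let $j_*$ be the constant of Lemma 2 that corresponds to the last bound, and fix $L$ with $L^b>j_*$.

The set $\{f\le4T_U\}$ contributes at most $C\int T_U\le CE$. The rest of $5U\cap\{p>2+L/n\}$ is covered by its subsets $Q=Q(H,T,\ell)$ on which

$$2H<f\le4H,\qquad T\le T_U<2T,\qquad\ell\le T(H/T)^p<2\ell .$$

Here $H\ge T\ge1$ and $\ell$ are powers of $2$. On $Q$ the integrand is at most $C\ell$, and $|Q|\le C/T$.

Suppose that $|Q|>0$, and let $t=\operatorname{ess\,sup}_Q\hat w$. Then $|t|\le2T$. The function $\pi(s)=\max\{\phi(w_U+s/n),2\}$ is nonincreasing and $(1/n)$-Lipschitz, and $p=\pi(\hat w)$ wherever $\pi(\hat w)>2$. By continuity,

$$\pi(t)\ge2+L/n,\qquad T(H/T)^{\pi(t)}\ge\ell .$$

We apply Lemma 2 to

$$\chi=(t+L-\hat w)_+,\qquad\psi=\min\{1,(f/H-1)_+\}.$$

By (16), $\chi\le CT$. On $\{\chi>0\}$ we have $\pi(\hat w)>\pi(t)-L/n\ge2$, and so $p=\pi(\hat w)$ there. Since $1\le H/T\le2^{An}$, it follows that $T(H/T)^p\ge c\ell$ on this set. Hence, on $\{\chi>0\}$,

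$$(T^b/H)^p=(T/H)^p\,T^{-(1-b)p}\le C\ell^{-1}T^{2b-1}=C\ell^{-1}T^{1/(4N)} .$$

Put $E_H=\int_{10U\cap\{H<f<2H\}}|\nabla f|^p$. We have shown that $\Sigma\le CT^{1/(4N)}E_H/\ell$. On $Q$ we have $\psi=1$ and $\chi\ge L$, so Lemma 2 gives

$$|Q|\le C\min\Big\{T^{-1},\big(T^{1/(4N)}E_H/\ell\big)^{1+1/(2N)}\Big\}.$$

Summation over $\ell$ yields

$$\sum_\ell\ell\,|Q(H,T,\ell)|\le CE_H\,T^{\frac1{4N}-\frac1{2N+1}}.$$

The exponent of $T$ is negative, and $\sum_HE_H\le E$. Summing over $T$ and $H$ completes the proof. □

*Step 3: the estimate outside $Y_n$.* Fix $L_0=L+2C_3$. For $y\in Z\setminus Y_n$, let $U^1,U^2,\dots$ be the balls of $\mathcal F_n$ whose doubles contain $y$, in the order of our list. For consecutive balls put

$$f_l=|c_{U^l}-c_{U^{l+1}}|/\rho_{U^l},\qquad T_l=1+n|w_{U^l}-w_{U^{l+1}}|.$$

Since $U^{l+1}\subset5U^l$, (16) gives $w_{U^{l+1}}\ge w_{U^l}-C_3/n$. There are at most $Cn$ such balls and $w$ is bounded. Therefore

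$$\sum_lT_l\le Cn.\tag{17}$$

We write the differences in the first sum of (13) as telescoping sums and use $\sum_{i\le l}\rho_{U^i}^{-1}\le C\rho_{U^l}^{-1}$. This gives $|\nabla v_n(y)|\le Cn^{-1}\sum_lf_l$. By (17) and Hölder's inequality,

$$|\nabla v_n(y)|^{p(y)}\le C+\frac Cn\sum_{U\in\mathcal F_n}G_U(y).\tag{18}$$

Here $G_U(y)=T_l(f_l/T_l)^{p(y)}$ if $U=U^l$ and $f_l>T_l$, and $G_U(y)=0$ in all other cases.

Let $G_U(y)>0$ and $U'=U^{l+1}$. By (16) and the definition of a median, on at least a quarter of $U'$ we have both

$$|u-c_U|\ge|c_{U'}-c_U|\qquad\text{and}\qquad|w-w_{U'}|\le C_3/n .$$

At such a point $y'$, the weight $T_U(y')$ is comparable to $T_l$. Also $w(y')\le w(y)+2C_3/n$, by (16) applied to $U'$. Monotonicity of $\max\{\phi,2\}$ then gives

$$p(y')\ge p(y)-2C_3/n>2+L/n .$$

Since $1\le f_l/T_l\le2^{An+1}$, we conclude that $F_U(y')\ge c\,G_U(y)$.

Thus, for every $t>0$, the maximal function of the indicator of $5U\cap\{F_U>ct\}$ is bounded below by a positive constant on $\{G_U>t\}$. The weak type inequality gives $|\{G_U>t\}|\le C|5U\cap\{F_U>ct\}|$. Integrating in $t$ and using Lemma 4, we get $\int G_U\le Ce(\Lambda U)$.

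Together with (12), (14) and (18), this bounds $\int_\Omega|\nabla v_n|^p$. Parts (a) and (b) of Theorem 2 are proved. □

### 3.4. Proof of Theorem 2(c)

We adapt the fractal examples of Balci, Diening and Surnachev (2020). The new feature is that the region of high exponent is compressed into thin tubes, in the manner of Lebesgue's spine, so that a superharmonic function can generate it.

Choose $t_1<t_2$ and $q\ne N$ with $\max\{\phi(t_1),2\}<q<q_2:=\phi(t_2)$. Put $(d_1,d_2)=(0,N-q)$ if $q<N$, and $(d_1,d_2)=(\frac{q-N}{q-1},0)$ if $q>N$. In both cases,

$$d_1<1,\qquad d_1+d_2<N-2,\qquad N-1-d_2=(1-d_1)(q-1).\tag{19}$$

Let $S_1\subset\mathbb R$ and $S_2\subset\mathbb R^{N-1}$ be Cantor sets of dimensions $d_1$ and $d_2$, with their natural probability measures $\omega_1$ and $\omega_2$. Here the Cantor set of dimension $d>0$ in $\mathbb R^l$ is $\{\sum_{j\ge0}a^j\mathbf e_j:\mathbf e_j\in\{\pm1\}^l\}$ with $2^la^d=1$, and for $d=0$ it is $\{0\}$.

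For $z=\sum_j a^j\mathbf e_j\in S_2$, let $\xi_z:[0,1]\to\mathbb R^{N-1}$ be the piecewise affine path with $\xi_z(a^k)=\sum_{j<k}a^j\mathbf e_j$ and $\xi_z(0)=z$. If $d_2=0$, take $\xi_z=0$. These paths have a common Lipschitz constant $L_1$.

Write $x=(x',t)$, $\delta(t)=\operatorname{dist}(t,S_1)$ and $\varrho(x')=\operatorname{dist}(x',S_2)$. Let $\Omega$ be a ball of radius $1/2$ centred on $S_2\times S_1$. For $m>1$ and $0<\epsilon<1$, consider the curves

$$X_{z,y}(t)=\big(\xi_z(\delta(t))+\epsilon\,\delta(t)^my,\ t\big),\qquad z\in S_2,\quad y\in\mathbb R^{N-1},\ |y|<1,\quad\delta(t)<1 .$$

Let $\mathcal T$ be their union with the points $t\in S_1$ removed. On $\mathcal T$ we have $\varrho\le(L_1+1)\delta$. Hence $\mathcal T$ does not meet $\mathcal Y=\{\varrho\ge(L_1+2)\delta\}$.

*The potential.* Define

$$u(x)=\int\Big[\frac{(L_1+2)(t-s)}{\varrho(x')}\Big]_1d\omega_1(s).$$

This function is bounded and locally Lipschitz off $S_2\times S_1$, a set of zero $\mathcal H^{N-1}$ measure. Outside $\mathcal Y$ it equals the locally constant function $u_0(t)=\int\operatorname{sign}(t-s)\,d\omega_1(s)$. On $\mathcal Y$ we have $|\nabla u|\le C\varrho^{d_1-1}$. By (19), $|\mathcal Y\cap\{\varrho\le s\}|\le Cs^{(1-d_1)q}$. Therefore $u\in W^{1,q_1}(\Omega)$ for every $q_1<q$.

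*The current.* Define a vector field $\mathbf j$, vanishing off $\mathcal T$, by

$$\int\mathbf j\cdot F\,dx=\iiint F(X_{z,y}(t))\cdot\dot X_{z,y}(t)\,dt\,dy\,d\omega_2(z)\tag{20}$$

for all bounded Borel fields $F$. A change of variables in $y$ gives $|\mathbf j|\le C_\epsilon\delta^{d_2-m(N-1)}$ and $\int|\mathbf j(x',t)|\,dx'\le C$. Hence

$$\int_\Omega|\mathbf j|^{q_2'}\le C_\epsilon\int_{\{\delta<1\}}\delta^{-(m(N-1)-d_2)/(q_2-1)}\,dt .$$

By (19), we can fix $m>1$ with $m(N-1)-d_2<(1-d_1)(q_2-1)$. Then this integral is finite.

*The exponent.* Consider the Newtonian potential

$$V(x)=\iint(\epsilon\,\delta(t)^m)^{N-3}\,\delta(t)^{-d_2}\,|x-X_{z,0}(t)|^{2-N}\,dt\,d\omega_2(z).$$

Let $x=X_{z,y}(t)\in\mathcal T\cap\Omega$ and $\delta=\delta(t)$. We restrict the integral to the pairs $(z',t')$ with $|t'-t|<\epsilon\delta^m/2$ and $\xi_{z'}=\xi_z$ on $[\delta/2,1]$. These pairs have measure at least $c\,\epsilon\delta^{m+d_2}$, and for them $|x-X_{z',0}(t')|\le C\epsilon\delta^m$. Thus

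$$V\ge c_0\quad\text{on }\mathcal T\cap\Omega,\tag{21}$$

with $c_0>0$ independent of $\epsilon$.

Now let $x\in\mathcal Y$. The function $\varrho-(L_1+2)\delta$ is Lipschitz, so $|x-X_{z,0}(t)|\ge c\,\delta(t)$. For $R\ge cs$, the pairs $(z,t)$ with $s/2<\delta(t)\le s$ and $|x-X_{z,0}(t)|\le R$ have measure at most $CR^{d_2}s(R/s)^{d_1}$. We sum over dyadic $R$, using $d_1+d_2<N-2$, and then over dyadic $s\le1$. Since $N\ge4$, this gives

$$V\le C\epsilon^{N-3}\sum_ss^{(m-1)(N-3)}\le C\epsilon^{N-3}\quad\text{on }\mathcal Y.\tag{22}$$

The function $w=t_1+(t_2-t_1)\min\{1,V/c_0\}$ is bounded and superharmonic in $\mathbb R^N$, and so it belongs to $W^{1,2}(\Omega)$. By (21) and (22), for small $\epsilon$ the exponent $p=\phi(w)$ equals $q_2$ on $\mathcal T\cap\Omega$ and is at most some $q_1<q$ on $\mathcal Y$. Hence $\mathbf j\in L^{p'(\cdot)}(\Omega)^N$, and $\zeta u\in W(p)$ for every $\zeta\in C_0^\infty(\Omega)$.

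By (20), $\int_\Omega\mathbf j\cdot\nabla\varphi=0$ for smooth $\varphi$ vanishing on $\partial\Omega$, and hence for all $\varphi\in H(p)$. On the other hand, let $\zeta\ge0$ be positive at the centre of $\Omega$. Integrating by parts along the curves, we obtain

$$\int_\Omega\mathbf j\cdot\nabla(\zeta u)=\int_\Omega u_0\,\mathbf j\cdot\nabla\zeta=-2\,|\{|y|<1\}|\iint\zeta(z,s)\,d\omega_1(s)\,d\omega_2(z)<0 .$$

Thus $\zeta u\notin H(p)$. □

**Remark 2.** Part (b) does not extend to $N=3$ with $\beta>2$ in general. Let $\Omega$ be the upper half of the unit ball, $\Gamma_D=\partial\Omega$, and $w=\min\{x_3/|x|,4(1-|x|^2)\}$. This is a bounded supersolution in $W_0^{1,2}(\Omega)$. Let $\phi=2$ on $(-\infty,\frac12]$ and $\phi=4$ on $[\frac34,\infty)$. The field $x|x|^{-3}\mathbf 1_{\{4x_3>3|x|\}}$ lies in $L^{p'(\cdot)}$ and annihilates the gradients of functions in $H(p)$. It does not annihilate the gradient of $\zeta\min\{1,2x_3/|x|\}\in W(p)$, where $\zeta\in C_0^\infty(U_{1/2}(0))$ and $\zeta(0)=1$.

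## 4. On approximated optimal control problems and their properties

From now on we assume (A1) and (A2). Replacing $\kappa$ by a mollified majorant, we may suppose that it is smooth and positive. Put $\Phi(t)=\int_0^t\kappa$. Then $\sigma=\phi\circ\Phi$, where $\phi$ is $1$-Lipschitz and is extended to $\mathbb R$ by constants. If $\max\{\sigma,2\}$ is nonincreasing, so is $\max\{\phi,2\}$.

By Young's inequality, there is a function $G=C(1+|g|^{\alpha'})$ with $2|g||\xi|\le|\xi|^p+G$ for all $\xi$ and all $p\in[\alpha,\beta]$. Let $u$ be a solution of (6), or an energy solution, in which case we set $\varepsilon=0$. Put $f=|\nabla u|^p+\varepsilon|\nabla u|^\beta$. Testing (6) with $u-[u]_k$, or using (5), we get

$$\int_{\{|u|>k\}}f\le\int_{\{|u|>k\}}g\cdot\nabla u,\qquad\text{and hence}\qquad\int_{\{|u|>k\}}f\le\int_{\{|u|>k\}}G.\tag{23}$$

In particular, $\|f\|_{L^1}\le M:=\|G\|_{L^1}$. We define

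$$K^2=\kappa(0)\,\|\kappa\|_{L^1}M/m_1.\tag{24}$$

We recall from Stampacchia (1965) that $\Theta(B,\cdot)$ is linear, preserves positivity, and satisfies $\|\Theta(B,f)\|_{W_0^{1,\gamma}}\le C_\gamma\|f\|_{L^1}$ for $\gamma<N/(N-1)$, uniformly in $B\in\mathfrak B_{ad}$.

**Lemma 5.** *Let $B_n\to B$ in $L^1$, with $B_n\in\mathfrak B_{ad}$, and let $f_n\ge0$, $\|f_n\|_{L^1}\le M$. Along a subsequence, $\theta_n=\Theta(B_n,f_n)$ converges to some $\theta\ge0$, both a.e. and as in (8). Moreover:*

*(i) $w=\Phi(\theta)$ is a bounded supersolution for $B$, with $w\in W_0^{1,2}(\Omega)$, $\mu(\Omega)\le\kappa(0)M$ and $\|\nabla w\|_{L^2}\le K$. In particular, $\sigma(\theta)$ belongs to $\mathfrak S_{ad}$ and is locally regular.*

*(ii) If $f_n\to f\in L^1(\Omega)$ in the sense of distributions, then $\theta=\Theta(B,f)$.*

**Proof.** The convergence follows from the above estimate and the Rellich theorem.

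(i) Truncating $f_n$ at sufficiently high levels does not change the limit $\theta$. So we may assume that $f_n$ is bounded, and then $\theta_n\in W_0^{1,2}\cap L^\infty$. We have

$$-\operatorname{div}(B_n\nabla\Phi(\theta_n))=\kappa(\theta_n)f_n-\kappa'(\theta_n)B_n\nabla\theta_n\cdot\nabla\theta_n\ge0 .$$

Testing the equation for $\theta_n$ with $\kappa(0)-\kappa(\theta_n)$ shows that the right-hand side has integral $\kappa(0)\|f_n\|_{L^1}$. Testing it with $\int_0^{\theta_n}\kappa^2$ gives $\|\nabla\Phi(\theta_n)\|_{L^2}\le K$. These properties pass to the weak limit in $W_0^{1,2}$. Local regularity follows from Theorem 2(a).

(ii) Let $v_n$ and $v$ be the test functions of Definition 2 for $B_n$ and $B$, with the same $\psi$. The sequence $v_n$ is bounded in $W_0^{1,2}(\Omega)$ and in a Hölder space on $\overline\Omega$, so it converges uniformly to $v$. Since $v$ vanishes on $\partial\Omega$ and $f_n$ is bounded in $L^1$, we have $\int f_nv_n\to\int fv$. □

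Applied to constant sequences, Lemma 5 shows that (i) holds for every $\Theta(B,f)$ with $f\ge0$ and $\|f\|_{L^1}\le M$.

**Proposition 1.** *For all $\varepsilon>0$ and $B\in\mathfrak B_{ad}$, the constraints (6)–(7) can be satisfied with $\tau=0$. Each problem $(P_{\varepsilon,\tau})$ has a solution.*

**Proof.** For every $p\in\mathfrak S_{ad}$, equation (6) has a unique solution, the minimizer of a strictly convex coercive functional on $H(\beta)$. Denote the corresponding temperature by $\theta_\varepsilon(B,p)$.

Let $p_n\to p$ a.e., and let $u_n$, $u$ be the corresponding solutions. They are bounded in $H(\beta)$ by (23). Subtracting the equations and using monotonicity, we get

$$\varepsilon\int\big(|\nabla u_n|^{\beta-2}\nabla u_n-|\nabla u|^{\beta-2}\nabla u\big)\cdot\nabla(u_n-u)\le\int\big(|\nabla u|^{p-2}-|\nabla u|^{p_n-2}\big)\nabla u\cdot\nabla(u_n-u).$$

The right-hand side tends to zero by dominated convergence in $L^{\beta'}$. Hence $u_n\to u$ in $W^{1,\beta}$, and the heat sources converge in $L^1$. By Lemma 5, the map $\theta_\varepsilon:\mathfrak B_{ad}\times\mathfrak S_{ad}\to L^r$ is continuous for the topology of $L^1\times L^2$.

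The set $\mathfrak S_{ad}$ is convex and compact in $L^2$, and the continuous map $p\mapsto\sigma(\theta_\varepsilon(B,p))$ sends it into itself. Schauder's theorem gives the first claim. The admissible pairs $(B,p)$ of $(P_{\varepsilon,\tau})$ therefore form a nonempty compact set, on which the cost is continuous. □

## 5. Asymptotic analysis of the approximated OCP as $\varepsilon\to0$

The following lemma is a local version of the limit passage for regular exponents in Zhikov (2011) and Andreianov, Bendahmane and Ouaro (2010).

**Lemma 6.** *Let $p_n\to p$ a.e., where $\alpha\le p_n\le\beta$ and $p$ is locally regular, and let $\varepsilon_n\to0$. Suppose that for each $n$ one of the following holds:*

- *$\varepsilon_n>0$ and $u_n$ solves (6) with $\varepsilon_n$ and $p_n$;*
- *$\varepsilon_n=0$, $p_n$ is locally regular, and $u_n$ is an energy solution for $p_n$.*

*Then, along a subsequence, $u_n$ converges weakly in $W^{1,\alpha}$ to an energy solution $u$ for $p$, and*

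$$f_n:=|\nabla u_n|^{p_n}+\varepsilon_n|\nabla u_n|^\beta\to|\nabla u|^p\quad\text{in the sense of distributions.}$$

**Proof.** Put $\mathbf a_n=|\nabla u_n|^{p_n-2}\nabla u_n$ and $\mathbf j_n=\mathbf a_n+\varepsilon_n|\nabla u_n|^{\beta-2}\nabla u_n$. Since $\|f_n\|_{L^1}\le M$, we have $\mathbf j_n-\mathbf a_n\to0$ in $L^{\beta'}$. We may also assume that $u_n\to u$ a.e. and weakly in $W^{1,\alpha}$, and that $\mathbf j_n\rightharpoonup\mathbf j$ in $L^{\beta'}$.

Convex integrands that depend continuously on an a.e. convergent parameter are weakly lower semicontinuous (Ioffe, 1977). Hence $u\in W(p)$ and $\mathbf j\in L^{p'(\cdot)}$. For $0\le\zeta\in C_0^\infty(\Omega)$, the same result gives

$$\int\zeta\Big(\frac{|\nabla u|^p}p+\frac{|\mathbf j|^{p'}}{p'}\Big)\le\liminf_n\int\zeta\Big(\frac{|\nabla u_n|^{p_n}}{p_n}+\frac{|\mathbf a_n|^{p_n'}}{p_n'}\Big)\le\liminf_n\int\zeta f_n.\tag{25}$$

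The identity $\int(\mathbf j-g)\cdot\nabla\varphi=0$ holds for $\varphi\in C_D^\infty$, and therefore for $\varphi\in H(p)$. By local regularity, it holds for $\varphi=\zeta[u]_k$. Likewise, $\zeta[u_n]_k$ is an admissible test function for $u_n$. Thus

$$\int_{\{|u_n|\le k\}}\zeta f_n=\int\zeta\,g\cdot\nabla[u_n]_k-\int[u_n]_k(\mathbf j_n-g)\cdot\nabla\zeta .$$

As $n\to\infty$, the right-hand side converges to

$$\int\zeta\,g\cdot\nabla[u]_k-\int[u]_k(\mathbf j-g)\cdot\nabla\zeta=\int\zeta\,\mathbf j\cdot\nabla[u]_k .$$

By (23), $\int_{\{|u_n|>k\}}f_n\to0$ as $k\to\infty$, uniformly in $n$. Therefore $\int\zeta f_n\to\int\zeta\,\mathbf j\cdot\nabla u$.

Now (25) forces equality in Young's inequality, which means that $\mathbf j=|\nabla u|^{p-2}\nabla u$ a.e. So $u$ is a weak solution, and $f_n\to|\nabla u|^p$ in the sense of distributions. Finally, $u_n-[u_n]_k\rightharpoonup u-[u]_k$ in $W^{1,\alpha}$, and (5) follows from (23) by lower semicontinuity. □

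**Proof of Theorem 1.** Let $(B_n,u_n,\theta_n,p_n)$ be feasible for $(P_{\varepsilon_n,\tau_n})$, where $\varepsilon_n,\tau_n\to0$. We pass to a subsequence along which $B_n\to B$ in $L^1$ and $\theta_n\to\theta$ as in Lemma 5. By (7), $p_n\to p:=\sigma(\theta)$ in $L^2$, and we may assume that this convergence holds a.e.

The exponent $p$ is locally regular by Lemma 5(i). Lemma 6 provides an energy solution $u$, and Lemma 5(ii) gives $\theta=\Theta(B,|\nabla u|^p)$. Thus cluster triples exist, and all of them belong to $\Xi$. Taking $B_n=B$ and using Proposition 1, we obtain (i).

The same argument applies to any sequence in $\Xi$, with $\varepsilon_n=0$ and $p_n=\sigma(\theta_n)$, because these exponents are locally regular. Hence $\Xi$ is sequentially compact. It is nonempty and $J$ is continuous on $L^r$, which proves (ii).

For (iii), it remains to construct $\tau_0$. If $\Xi_0=\emptyset$, take $\tau_0=0$. Otherwise put $J_0=\inf_{\Xi_0}J$ and

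$$\tau_0(\varepsilon)=\min_{(B,p)\in\mathfrak B_{ad}\times\mathfrak S_{ad}}\max\Big\{\|p-\sigma(\theta_\varepsilon(B,p))\|_{L^2},\ J(\theta_\varepsilon(B,p))-J_0\Big\}.$$

Let $(B,u,\theta)\in\Xi_0$ and $p=\sigma(\theta)\in\mathfrak S_{ad}$. The solutions $u_\varepsilon$ of (6) with this fixed $p$ are bounded in $H(p)$. By Lemma 6 and (9), each of their cluster points is an $H$-solution, and so it equals $u$. Lemmas 5 and 6 then give $\theta_\varepsilon(B,p)\to\theta$ in $L^r$. It follows that $\limsup_{\varepsilon\to0}\tau_0(\varepsilon)\le J(\theta)-J_0$. Since the triple in $\Xi_0$ was arbitrary, $\tau_0(\varepsilon)\to0$.

If $\tau\ge\tau_0(\varepsilon)$, the pair that realizes $\tau_0(\varepsilon)$ is admissible for $(P_{\varepsilon,\tau})$. The optimal value is therefore at most $J_0+\tau_0(\varepsilon)$. Passing to the limit proves (iii).

Under the assumptions of (iv), Lemma 5(i) and Theorem 2(b) give $H(\sigma(\theta))=W(\sigma(\theta))$ for every triple in $\Xi$. Hence $\Xi=\Xi_0$, and the last assertion follows from (iii). □

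## 6. Conclusion

Under (A1) and (A2), the thermistor system has an energy solution for every admissible control, and the control problem is solvable in this class without any assumption of feasibility. The heat equation holds with the true source $|\nabla u|^{\sigma(\theta)}$. The reason is that an exponent generated by a supersolution admits no interior Lavrentiev gap when (A2) holds.

Two questions are left open. First, Theorem 2(c) shows that (A2) is necessary for the density statement, but the function $w$ constructed there is not claimed to be the temperature of a solution. We therefore do not decide whether the system is solvable for $N\ge4$ when (A2) fails. Second, for $N\ge3$ and $\beta>2$, Remark 2 shows that the supersolution property alone does not exclude a gap at the boundary. We do not know whether the coupling with (2) excludes it, that is, whether $\Xi=\Xi_0$ in this range.
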